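# On High-Resolution Adaptive Sampling with One or Two Cell Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The high-resolution analysis of multidimensional sampling assumes that all cells are copies of one convex body, and arrives at a mean-squared error of order $N^{-2/K}$ for $N$ cells in $K$ dimensions. We study this assumption when the body may depend on $N$ and on the signal. Signals are $C^2$ and reconstruction is piecewise constant. Cells are convex, need not meet face to face, and may protrude from the domain. There are three contributions. First, exactly congruent cells attain error $O(N^{-8/(4K-1)})$ for every $K\ge2$. Second, in the plane, congruent copies of two triangles attain $O(N^{-4/3})$, the optimal order for unrestricted convex cells, whenever $1/|\nabla\varphi|$ is integrable for the signal $\varphi$. Scaled copies of one triangle do the same if $\varphi$ has no critical point. Third, congruent copies of one planar convex cell never attain this order if a level line of $\varphi$ has nonzero curvature somewhere.

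**Index Terms**—Adaptive sampling, Gersho's hypothesis, anisotropic partitions, congruent tilings.

## I. Introduction

Nonuniform sampling represents a signal by dividing its domain into cells and storing one value per cell. Its high-resolution theory descends from that of quantization, developed by Bennett [1], Panter and Dite [2], and Gersho [3]. Gersho conjectured that the cells of an optimal high-rate quantizer are essentially scaled copies of one polytope.

Dar and Bruckstein [4] carried this reasoning over to the sampling of a given signal on $[0,1]^K$. Their hypothesis has two parts: the cells share one shape up to scale, and this shape is the space-filling polytope of least normalized inertia. They deduced a lower bound of order $N^{-2/K}$ on the mean-squared error (MSE). This is the correct order for cells of bounded aspect ratio [5]. Their derivation, however, replaces $(\nabla\varphi\cdot h)^2$ by $|\nabla\varphi|^2|h|^2$, where $h$ is a displacement within a cell. For $K\ge2$ this is only an upper estimate, and it hides the benefit of thin cells lying along level sets.

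That benefit is known in approximation theory. Kochurov [6], in the plane, and Davydov [7], in every dimension, obtained MSE $O(N^{-4/(K+1)})$ with convex cells. The order is optimal for signals whose Hessian is definite somewhere [7], [8], and the upper bound was extended to wider Sobolev classes in [9]. The partitions of [7], [9] slice each small cube perpendicularly to its own mean gradient, with no control on the number of shapes. They thus abandon both parts of the hypothesis.

We ask whether the first part can be kept. Identical thin cells must then follow a curved family of lines while leaving no gaps. The table lists our planar results for $C^2$ signals.

| Cells | Assumption on the signal | Best MSE |
|---|---|---|
| Congruent to one triangle | none | $O(N^{-8/7})$ |
| Congruent to one triangle | no critical point | $O(N^{-6/5})$ |
| Congruent to one of two triangles | $1/\lvert\nabla\varphi\rvert$ integrable | $O(N^{-4/3})$ |
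| Similar to one triangle | no critical point | $O(N^{-4/3})$ |
| Congruent to one convex body | a level line is curved | $N^{4/3}\,\mathrm{MSE}\to\infty$ |

In particular, if a signal has a curved level line and only nondegenerate critical points, the least number of congruence classes that achieves the optimal order is exactly two.

Several ingredients have precedents. Congruent triangles occur in infinitely many orientations in the pinwheel tilings of Conway and Radin [10] and in their generalizations [11]. There the orientations are dictated by a substitution rule, whereas ours must follow a prescribed field. Retiling parallelograms with commensurable sides is a familiar device in dissections into congruent triangles; see, e.g., [12]. Our construction with scaled copies uses a theorem of Kenyon [13]. The lower bound is guided by Nye's observation that a bent crystal requires dislocations [14]. Meshes with few approximate shapes have been sought numerically in graphics [15], but we know of no earlier error rates for thin cells under an exact shape constraint.

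Section II gives the setting and a tool for turning a lattice. Section III treats congruent cells, Section IV the two order-optimal constructions, and Section V the lower bound. Section VI addresses higher dimensions and Section VII concludes. Two estimates are deferred to the appendices.

## II. Setting and a Basic Construction

### A. Layouts and Their Error

Let $\varphi$ be a real $C^2$ function on a neighborhood of $\mathcal C=[0,1]^K$. Until Section VI we take $K=2$.

A *cell* is a compact convex set with nonempty interior. A *layout* is a finite family of cells with disjoint interiors that covers $\mathcal C$. Cells may protrude from $\mathcal C$, and protruding cells are counted. With $\varphi_T$ the average of $\varphi$ over $T\cap\mathcal C$, the error of a layout is

$$\mathrm{MSE}=\sum_T\int_{T\cap\mathcal C}(\varphi-\varphi_T)^2 .$$

Let $E(N)$ be the infimum of the MSE over layouts with at most $N$ cells. Define $E_r(N)$ likewise for layouts with at most $r$ congruence classes of cells, and $E_{\rm sim}(N)$ for layouts of mutually similar cells. Reflections are allowed, and the shapes may depend on $N$ and $\varphi$.

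We write $A\lesssim B$ for $A\le CB$, where $C$ may depend on $\varphi$ but not on the resolution, and $A\asymp B$ when both directions hold. Each construction is indexed by a large integer $n$ and uses $O(n^p)$ cells for a fixed $p$. The bound for general $N$ follows by choosing $n\asymp N^{1/p}$.

Call $\varphi$ *curved* if, at some interior point of $\mathcal C$, its gradient is nonzero and its level line has nonzero curvature. For curved signals,

$$E(N)\asymp N^{-4/3}. \tag{1}$$

The upper bound is from [7], and Appendix A includes a short proof of the lower bound.

Suppose that a cell lies in a rectangle of length $L$ and width $w\le L$. Suppose also that the long side makes an angle at most $\delta$ with the level line at a point of $\mathcal C$ within $O(L)$ of the cell. Taylor's formula gives

$$\operatorname{osc}_{T\cap\mathcal C}\varphi\lesssim w+L\delta+L^2. \tag{2}$$

If $\varphi$ has no critical point in $\mathcal C$, the direction of its level lines is given by a real Lipschitz angle $\theta$. We may assume $\theta\ge\pi$ on $\mathcal C$, and we extend $\theta$ to a nonnegative, compactly supported Lipschitz function on $\mathbb R^2$.

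### B. Turning a Lattice by Reflections

Let $\Delta=ABC$ be a triangle with opposite sides $a,b,c$ and angles $\alpha,\beta,\gamma$. Its *lattice tiling* consists of the translates of $\Delta$ and $-\Delta$ with vertices in $A+\mathbb Z\,\overrightarrow{AB}+\mathbb Z\,\overrightarrow{AC}$.

Assume that $pb=p'c$ and $qa=q'c$ for positive integers $p,p',q,q'$. The vectors $p\,\overrightarrow{AC}$ and $p'\,\overrightarrow{AB}$ generate a grid of rhombi based at $A$, and each rhombus is a union of lattice triangles. The reflection $R_A$ in the angle bisector at $A$ preserves this grid. Hence the lattice tilings of $\Delta$ and $R_A\Delta$ refine the same grid, and one can replace the other inside any rhombus. The same holds at $B$. All these rhombi have diameter at most

$$D=2\max(pb,qa).$$

Let $\Lambda_0,\Lambda_1,\Lambda_2,\dots$ be the lattice tilings of $\Delta,\ R_A\Delta,\ R_AR_B\Delta,\ R_AR_BR_A\Delta,\dots$. Consecutive tilings refine a common rhombic grid. If $ABC$ is labeled counterclockwise, then $R_AR_B$ is a rotation by $\alpha+\beta$, so

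$$\Lambda_{2k}\ \text{is}\ \Lambda_0\ \text{rotated by}\ k(\pi-\gamma). \tag{3}$$

The clockwise labeling gives the opposite sign.

**Lemma 1.** *Let $H:\mathbb R^2\to[0,\infty)$ be bounded, with Lipschitz constant at most $1/(2D)$. There is a tiling of the plane by congruent copies of $\Delta$ in which each cell $T$ belongs to some $\Lambda_j$ with $|H-j|<1$ on $T$.*

*Proof.* Start with $\Lambda_0$. At step $j=1,2,\dots$, consider the rhombi of the grid common to $\Lambda_{j-1}$ and $\Lambda_j$ that meet $\{H>j-\frac12\}$. Replace $\Lambda_{j-1}$ by $\Lambda_j$ in each of them.

On such a rhombus $H>j-1$. The rhombus therefore lies in the region that received $\Lambda_{j-1}$ at the preceding step, so the replacement is legitimate. The process stops because $H$ is bounded. A cell created at step $j$ and never replaced satisfies $j-1<H\le j+\frac12$. ∎

We will sometimes prescribe $H$ only on a subset of the plane. It then extends to the plane with the same bounds and Lipschitz constant.

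## III. Sampling with Congruent Cells

**Theorem 1.** *Every planar $C^2$ signal satisfies $E_1(N)\lesssim N^{-8/7}$. If it has no critical point in $\mathcal C$, then $E_1(N)\lesssim N^{-6/5}$. Both bounds are attained with triangles.*

### A. Arbitrary Signals

Put $L=n^{-3}$, and take $a=b=L$ and $c=L/n$. Then $D=2L$ and $\gamma\asymp1/n$. With the clockwise labeling, $\Lambda_{2k}$ is turned by $k\gamma$ modulo $\pi$.

Divide $\mathcal C$ into $n^2$ equal squares $Q$, and let $v_Q$ be the gradient at the center of $Q$. Choose a line perpendicular to $v_Q$, and let $\theta_Q\in[0,\pi)$ be its angle from a reference direction. Set

$$k_Q=\lfloor\theta_Q/\gamma\rfloor,\qquad \delta_Q=1+\max_{Q'\text{ touching }Q}|k_Q-k_{Q'}| .$$

If the lines of two touching squares make an angle $\psi\le\pi/2$, then $|v_Q|\sin\psi\le|v_Q-v_{Q'}|\lesssim1/n$. The average of $|\theta_Q-\theta_{Q'}|$ over all reference directions is $2\psi(1-\psi/\pi)$. So the average of $|v_Q|^2\delta_Q$ is $O(1)$, and some reference direction gives

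$$\sum_Q|v_Q|^2\delta_Q\lesssim n^2. \tag{4}$$

Place the side $AC$ along this direction.

Let $S_Q$ consist of the points of $Q$ at distance at least $8L\delta_Q$ from $\partial Q$, and prescribe $H=2k_Q$ on $S_Q$. The required Lipschitz bound $1/(4L)$ holds for touching squares by the choice of margin. For other pairs it holds when $n$ is large, since their distance is at least $1/n$ and $H=O(n)$. Apply Lemma 1 and keep the $O(n/L^2)=O(n^7)$ cells that meet $\mathcal C$.

A cell meeting $S_Q$ belongs to $\Lambda_{2k_Q}$. On it the function $x\mapsto v_Q\cdot x$ varies by $O(L/n)$, and $|\nabla\varphi-v_Q|\lesssim1/n$. Thus $\varphi$ oscillates by $O(L/n)$.

The set $Q\setminus S_Q$ has area $O(L\delta_Q/n)$, and any cell meeting it has oscillation $O(L|v_Q|+L/n)$. By (4),

$$\mathrm{MSE}\lesssim \frac{L^2}{n^2}+\frac{L^3}{n}\sum_Q|v_Q|^2\delta_Q\lesssim n^{-8}. \tag{5}$$

This proves the first bound. Its constants depend only on bounds for the first two derivatives of $\varphi$.

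### B. Signals without Critical Points

Take

$$a=\frac{nL}{2n+1},\qquad b=\frac{nL}{2n-1},\qquad c=L ,$$

labeled counterclockwise with $AB$ horizontal. Then $D=2nL$. The angle $\omega=\pi-\gamma$ satisfies

$$\sin^2\frac\omega2=\frac{(a+b)^2-c^2}{4ab}\asymp n^{-2}.$$

The longest sides in $\Lambda_{2k}$ have direction $k\omega$, and those in $\Lambda_{2k+1}$ have direction $k\omega+\alpha$, where $0<\alpha<\omega$.

Lemma 1 applies to $H=2\theta/\omega$ if $L=c_0n^{-2}$ with $c_0$ small enough. Every cell then has width $O(L/n)$, and its longest side is within $2\omega$ of the direction $\theta$. By (2), the oscillation is $O(n^{-3})$. The $O(n^5)$ cells meeting $\mathcal C$ therefore have MSE $O(n^{-6})$. This completes the proof of Theorem 1. ∎

## IV. Order-Optimal Sampling with Few Shapes

### A. Congruent Copies of Two Triangles

**Theorem 2.** *If a planar $C^2$ signal satisfies $I=\int_{\mathcal C}|\nabla\varphi|^{-1}<\infty$, then $E_2(N)\lesssim N^{-4/3}$, with triangular cells.*

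The assumption holds whenever all critical points are nondegenerate.

We use $O(n^{12})$ cells and aim at MSE $O(n^{-16})$. Put

$$\rho=n^{-2},\qquad L=n^{-4}.$$

Thin triangles of length about $L$ will fill square blocks aligned with the level lines. Small, nearly equilateral triangles will fill the corridors between the blocks and carry out the turning.

*1) The small triangle.* Let $t=n^{-7}/M$, where the integer constant $M$ is fixed below. Take the counterclockwise triangle with sides

$$a=\frac{n+4}{n+3}\,t,\qquad b=\frac{n-1}{n}\,t,\qquad c=t . \tag{6}$$

Then $D=2(n+4)t$. The numbers $x=1/(n+3)$ and $y=1/n$ satisfy $y-x=3xy$, and so

$$\frac{a^2-ab+b^2-c^2}{t^2}=x-y+x^2+xy+y^2=(y-x)^2=\frac{9}{n^2(n+3)^2}.$$

By the law of cosines, $\cos\gamma-\frac12\asymp n^{-4}$. Hence $\omega=\pi-3\gamma$ is positive and $\omega\asymp L$. By (3), $\Lambda_{6k}$ is $\Lambda_0$ rotated by $k\omega$.

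Thus a corridor only $O(n)$ triangles wide produces a turn of order $n^{-4}$. This fourth-order cancellation is what lets the cell count and the error meet their budgets simultaneously.

*2) The blocks.* Scale $\varphi$ so that its gradient and Hessian have norm at most $1$ on $\mathcal C$. For a uniformly random unit vector $e$, the probability that $|v\cdot e|\le\varepsilon$ is at most $\varepsilon/|v|$. We can therefore fix $e$ so that the subset of $\mathcal C$ where $|\nabla\varphi\cdot e|\le11\rho$ has area at most $11\rho I$. Place $AB$ along $e$. Where $\nabla\varphi\cdot e\ne0$, let $\theta\in(0,\pi)$ now denote the angle from $e$ to the level line.

Divide $\mathcal C$ into squares $Q$ of side $\rho$, with centers $x_Q$ and gradients $v_Q=\nabla\varphi(x_Q)$. Discard those with $|v_Q\cdot e|\le10\rho$. Their total area is at most $11\rho I$. For the others put $\eta_Q=\rho/|v_Q|$. Since $|\nabla\varphi|\le2|v_Q|$ on $Q$,

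$$\rho\le\eta_Q\le\tfrac1{10},\qquad \sum_Q\rho^2\eta_Q\le2\rho I. \tag{7}$$

On the part of $\mathcal C$ within $5\rho$ of $x_Q$, we have $\nabla\varphi\cdot e\ne0$ and $|\nabla\varphi|\ge|v_Q|/2$. There $\theta$ has Lipschitz constant at most $2\eta_Q/\rho$.

Lay a square grid of direction $\theta(x_Q)$ and mesh $(1+5\eta_Q)L$ over $Q$. Keep the grid squares that lie in $Q$ at distance at least $L$ from $\partial Q$, and shrink each about its center to side $(1+4\eta_Q)L$. These are the *blocks*. They cover all of $Q$ except an area $O(\rho^2\eta_Q)$. A block in $Q$ is at distance at least $\eta_QL$ from every other block.

*3) Turning between blocks.* On a block $S$ with center $x_S$, prescribe

$$H=6k_S,\qquad k_S=\lfloor\theta(x_S)/\omega\rfloor .$$

Let $S\subset Q$ and $S'$ be distinct blocks at distance $\delta$. If $\delta\ge\rho$, then $|k_S-k_{S'}|\le\pi/\omega\lesssim\delta/(\rho L)$. If $\delta<\rho$, both centers are within $5\rho$ of $x_Q$, and

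$$|k_S-k_{S'}|\lesssim1+\frac{\eta_Q(\delta+L)}{\rho L}\lesssim\frac{\delta}{\rho L},$$

because $\delta\ge\eta_QL\ge\rho L$.

So $H$ has Lipschitz constant $O(n^6)$, independently of $M$. On the other hand, $1/(2D)\ge Mn^6/8$ for $n\ge4$. Fix $M$ large enough for Lemma 1 to apply. We obtain a tiling by small triangles that agrees with $\Lambda_{6k_S}$ on each block $S$.

*4) Inserting the thin triangles.* In a block $S\subset Q$, the direction of the lattice sides of length $c$ differs from that of the block by at most $\omega+2\eta_Q\le3\eta_Q$. Since $t/L=o(\rho)$, the block contains a concentric square of side $L+2t$ aligned with those sides.

Consider the lattice rows in this direction. Each row that passes fully through this square contains, within the square, a parallelogram made of small triangles and congruent to the one spanned by $Mn^3\,\overrightarrow{AB}$ and $\overrightarrow{AC}$. Its long side has length $Mn^3t=L$. Select one such parallelogram per row. Rows have height less than $t$, so the selected parallelograms cover an area of at least $L^2$.

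Remove the small triangles from each selected parallelogram. Cut it lengthwise into $n$ equal strips, and cut each strip along its shorter diagonal. All the resulting thin triangles are congruent. They have length $\asymp n^{-4}$ and width $\asymp t/n\asymp n^{-8}$.

*5) Count and error.* There are $O(n^{12})$ thin triangles. Each has a long side within $\omega$ of the level direction at the center of its block. By (2), its oscillation is $O(n^{-8})$.

By (7), the remaining small triangles that meet $\mathcal C$ have total area $O(\rho)$. Their number is $O(\rho/t^2)=O(n^{12})$, and they contribute $O(\rho t^2)=O(n^{-16})$ to the MSE. This proves Theorem 2. ∎

### B. Scaled Copies of One Triangle

The hypothesis of [4] permits rescaling. For signals without critical points, rescaling can take the place of the second triangle.

**Theorem 3.** *If a planar $C^2$ signal has no critical point in $\mathcal C$, then $E_{\rm sim}(N)\lesssim N^{-4/3}$, with right-triangular cells.*

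We use Kenyon's theorem [13]: a rectangle with integer sides $p\le q$ can be tiled by $O(q/p+\log p)$ squares, with an absolute constant. Our cells will be right triangles whose smallest angle $\alpha$ satisfies $\tan\alpha=n^{-2}$.

*1) Nested grids.* Let $\theta$ be as in Section II-A. Let $G_k$ be the square grid with a vertex at the origin, direction $k\alpha$, and mesh $L_k=c_0n^{-2}/\cos^k\alpha$. For $k\ge1$, let $U_k$ be the union of the squares of $G_k$ that meet $\{\theta\ge k\alpha\}$.

Only $k=O(n^2)$ occur, so $L_k=(1+o(1))c_0n^{-2}$. Choose $c_0$ so small that $\theta$ varies by less than $\alpha$ over distances $6L_k$. Then $U_k$ contains the $3L_k$-neighborhood of $U_{k+1}$, and $U_1\supset\mathcal C$.

The squares of $G_k$ and $G_{k+1}$ that touch the closure of $U_k\setminus U_{k+1}$ lie in $\{(k-1)\alpha<\theta<(k+2)\alpha\}$. These bands have bounded overlap. Hence there are $O(n^4)$ such squares, summed over all $k$.

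*2) Padding.* Fix $k$. Use the axes of $G_k$ and the unit of length $L_k/n^3$, and call the integer unit squares *pixels*. The grid $G_{k+1}$ is generated by

$$\mathbf a=(n^3,n),\qquad \mathbf b=(-n,n^3).$$

Pad each square of $U_{k+1}$ on the outside with right triangles whose legs are horizontal and vertical. A side parallel to $\mathbf a$ is the hypotenuse of one *large pad*. A side parallel to $\mathbf b$ receives $n$ *small pads*, each with hypotenuse $(-1,n^2)$. All pads have the required shape.

The pads that fall in a given square of $G_{k+1}$ do not overlap. Indeed, they lie in the four inward triangles of the classical dissection proof of Pythagoras' theorem. We keep as cells the pads that fall outside $U_{k+1}$. The rest of $U_k\setminus U_{k+1}$ is a union of pixels, which we call $P_k$.

Every maximal horizontal run of pixels in $P_k$ has length at least $n^3/2$. This is clear if an end of the run lies on $\partial U_k$. Otherwise the run separates two padded squares. A padded square spans $n^3+n$ rows and meets each in an interval of length $n^3+O(n)$. A shorter run could therefore only separate squares that differ by $\pm\mathbf a$ or $\pm(\mathbf a-\mathbf b)$.

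In the first case, their common rows are those of their common side, so there is no gap. In the second, their common rows are the $2n$ rows nearest their common corner. In these rows both intervals end on the vertical line through that corner, so again there is no gap.

*3) Filling.* Cut each run at those vertical lines of $G_k$ that are at least $n^3/2$ from both its ends. The pieces have lengths between $n^3/2$ and $2n^3$. Merge vertically adjacent pieces with the same horizontal range into maximal rectangles.

A piece is determined by the content of its row within distance $n^3$ of it. So a rectangle can terminate at the top only if $\partial P_k$ has a horizontal portion nearby at that height. There is then a vertex of a pad, or a vertex of $G_k$ on $\partial U_k$, at that height and within distance $O(n^3)$. Each such vertex accounts for $O(1)$ rectangles. By step 1 there are $O(n^5)$ such vertices over all $k$, and hence $O(n^5)$ rectangles.

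Take a rectangle of width $x\asymp n^3$ and height $y\ge1$, and stretch it vertically by the factor $n^2$. Kenyon's theorem tiles the result by

$$O\!\left(\frac{x}{n^2y}+\frac{n^2y}{x}+\log n\right)=O(n+y/n)$$

squares. Undo the stretch and cut each resulting rectangle along a diagonal. This gives triangles of the required shape.

*4) Count and error.* The sets $P_k$ contain $O(n^{10})$ pixels in total, so the heights $y$ sum to $O(n^7)$. The layout therefore has $O(n^6)$ cells.

Return to the original units. Every cell other than a small pad has length $O(n^{-2})$, width $O(n^{-4})$, and direction within $O(\alpha)$ of $\theta$. Its oscillation is $O(n^{-4})$ by (2). The $O(n^5)$ small pads each have area $O(n^{-8})$ and diameter $O(n^{-3})$, so together they contribute $O(n^{-9})$. The MSE is $O(n^{-8})$, which proves Theorem 3. ∎

## V. A Lower Bound for Congruent Cells

**Theorem 4.** *Every curved planar $C^2$ signal satisfies $N^{4/3}E_1(N)\to\infty$.*

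The unit tangent field of the level lines has positive circulation around each cell. We show that, in an order-optimal layout of congruent cells, these circulations would have to cancel.

Suppose the theorem fails. Along a sequence $N\to\infty$ there are then layouts of at most $N$ congruent cells with

$$\mathrm{MSE}\lesssim L^4,\qquad L=N^{-1/3}.$$

We pass to subsequences freely, and constants may depend on the chosen sequence.

### A. The Geometry Forced by the Optimal Order

**Lemma 2.** *Around a point where $\varphi$ is curved there is a disc $B^*\subset\mathcal C$ with the following property. Let $S\subset B^*$ be a convex body of diameter $d$, let $u$ be a unit vector along a diameter, and let $w$ be the extent of $S$ perpendicular to $u$. For every $x\in S$, the standard deviation of $\varphi$ over $S$ satisfies*

$$\operatorname{sd}_S\varphi\gtrsim d^2+w+d\,|\nabla\varphi(x)\cdot u| .$$

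The proof is in Appendix A.

Let $\tau=(\cos\theta,\sin\theta)$ be the unit tangent field of the level lines on $B^*$. Its curl, $\kappa=\tau\cdot\nabla\theta$, is their signed curvature. After shrinking $B^*$ and possibly reversing $\tau$, we have $\kappa\gtrsim1$ and $|\nabla\varphi|\gtrsim1$, and $\theta$ varies by less than $1$. The map $(\theta,\varphi)$ has Jacobian $\pm\kappa|\nabla\varphi|$, so we may also assume that it is a bi-Lipschitz diffeomorphism on $B^*$.

Let $B$ be the concentric disc with half the radius. Denote its radius by $r$, and let $\mathcal G$ be the set of cells meeting $B$. Write $d$ and $w$ for the dimensions of the common cell, as in Lemma 2.

The sets $T\cap B^*$ with $T\in\mathcal G$ cover $B$ and have diameter at least $\min(d,r)$. Lemma 2 gives $d\lesssim L$. For large $N$ these cells thus lie in $B^*$, and the lemma also gives $w\lesssim L^2$. Since at most $N$ cells cover $\mathcal C$, we have $dw\ge|T|\ge1/N$. Consequently

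$$d\asymp L,\qquad w\asymp L^2,\qquad |T|\asymp1/N,\qquad\#\mathcal G\asymp N .$$

An interior cell is separated from each other cell by a line, so the common cell is a polygon, with $s$ sides say. Distinct sides of a cell of $\mathcal G$ touch distinct neighbors along pieces of positive length. This adjacency graph is planar, so $s\,\#\mathcal G\le6N$. We may therefore assume that $s$ is constant.

Fix a model polygon with labeled corners and a unit vector along one of its diameters. For each cell $T$, fix an isometry $g_T$ from the model onto $T$. For $T\in\mathcal G$, choose a point $x_T\in T$. Let $u_T$ be the image of the model vector, multiplied by a sign $\epsilon_T$ chosen so that its angle $\vartheta_T$ with $\tau(x_T)$ is at most $\pi/2$. Put $k_T=\lceil1+\vartheta_T/L\rceil$. Lemma 2 gives $\operatorname{sd}_T\varphi\gtrsim L^2k_T$, and so

$$\sum_{T\in\mathcal G}k_T^2\lesssim N. \tag{8}$$

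A *seam* is a maximal straight segment that is a union of sides of cells. Its *size* is the number of sides it contains. If a seam lies in the interior of $\mathcal C$, the sides on each of its two banks partition it. This applies, for large $N$, to every seam of bounded size that contains a side of a cell of $\mathcal G$.

By a diagonal argument, assume that these limits exist for every $j$:

$$q_j=\lim N^{-1}\#\{T\in\mathcal G:k_T=j\},$$

$$p_j=\lim N^{-1}\#\{\text{sides of cells of }\mathcal G\text{ on seams of size }j\}.$$

Then $\sum j^2q_j<\infty$ and $\sum p_j\le s$. Define also

$$\mu(\ell)=\limsup N^{-1}\#\{T\in\mathcal G\text{ with a side on a seam of size}>\ell\}.$$

**Lemma 3.** *$\mu(\ell)\to0$ as $\ell\to\infty$.*

The proof is in Appendix B.

### B. The Circulation Argument

Orient each side $e$ of a cell $T\in\mathcal G$ counterclockwise. Sides of different cells are regarded as different, even if they coincide as sets. Define

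$$\Gamma(e)=N\int_e(\tau-u_T)\cdot dx .$$

On $T$, the components of $\tau-u_T$ along and across $u_T$ are $O(L^2k_T^2)$ and $O(Lk_T)$. The corresponding components of $e$ are $O(L)$ and $O(L^2)$. These bounds and Green's theorem give

$$|\Gamma(e)|\lesssim k_T^2,\qquad\sum_{e\subset\partial T}\Gamma(e)=N\int_T\kappa\gtrsim1. \tag{9}$$

Let $\xi\in\mathbb R^s$ list the coordinates of the model's corners along its chosen diameter; it depends on $N$. If $e$ runs from corner $i$ to corner $j$ of $T$, put

$$z(e)=\epsilon_T(\mathbf e_j-\mathbf e_i)\in\mathbb Z^s,$$

where the $\mathbf e_i$ are the standard basis vectors. Then $\int_eu_T\cdot dx=z(e)\cdot\xi$, and the vectors $z(e)$ sum to zero around each cell.

Pass to a subsequence on which $Nz\cdot\xi$ converges in $[-\infty,\infty]$ for every $z\in\mathbb Z^s$. The vectors with a finite limit form a subgroup $V$, and the limit is additive on $V$. A basis of $V$ is linearly independent over $\mathbb R$, so the limit extends to a linear functional $f$ on $\mathbb R^s$. The corrected quantity

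$$\Gamma'(e)=\Gamma(e)+f(z(e))$$

still satisfies (9).

Fix integers $h\le k$ and $\ell$. Call a seam *tame* if its size is at most $\ell$ and all its cells belong to $\mathcal G$ and have $k_T\le k$. On a tame seam $\sigma$, the integrals of $\tau$ over the two banks cancel. Writing $z(\sigma)=\sum_{e\subset\sigma}z(e)$, we get

$$\sum_{e\subset\sigma}\Gamma(e)=-Nz(\sigma)\cdot\xi .$$

The left side is $O(\ell k^2)$, and $z(\sigma)$ ranges over a fixed finite set. Hence $z(\sigma)\in V$ for large $N$. Uniformly over tame seams, therefore,

$$\sum_{e\subset\sigma}\Gamma'(e)=f(z(\sigma))-Nz(\sigma)\cdot\xi=o(1). \tag{10}$$

Now sum $\Gamma'$ over all sides of the cells of $\mathcal G$ with $k_T\le k$. For $k$ large, the sum is $\gtrsim N$ by (8) and (9). The tame seams contribute $o(N)$ by (10).

The number of cells of $\mathcal G$ with a side on a seam that is not tame is at most

$$\big(\mu(\ell)+O(\ell/k^2)+o(1)\big)N .$$

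The three terms account for seams of size above $\ell$, smaller seams carrying a cell with $k_T>k$, and smaller seams near $\partial B$. Treat the cells with $k_T\le h$ and those with $h<k_T\le k$ separately. Dividing by $N$ and letting $N\to\infty$ gives

$$1\lesssim\sum_{j>h}j^2q_j+h^2\left(\mu(\ell)+\frac{\ell}{k^2}\right),$$

with a constant independent of $h$, $\ell$ and $k$. Choose $h$ large, then $\ell$ large using Lemma 3, and then $k$ large. The right side becomes arbitrarily small. This contradiction proves Theorem 4. ∎

## VI. Extension to Multidimensional Signals

**Theorem 5.** *For every $K\ge2$ and every $C^2$ signal on $[0,1]^K$,*

$$E_1(N)\lesssim N^{-8/(4K-1)}=o(N^{-2/K}).$$

*Proof.* Divide the range of the last $K-2$ coordinates into cubes of side $n^{-4}$. For each cube, freeze these coordinates at its center and apply Section III-A to the resulting planar signal. The triangle used there depends only on $n$, and the constants are uniform.

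The products of the triangles with their cubes are congruent prisms, and there are $O(n^{7+4(K-2)})=O(n^{4K-1})$ of them. Freezing changes the signal by $O(n^{-4})$, so (5) gives MSE $O(n^{-8})$. ∎

## VII. Conclusion

A common cell shape does not by itself impose the $N^{-2/K}$ law. For $C^2$ signals and $K\ge2$, exactly congruent cells improve on it by a power of $N$, even though their sampling density is uniform.

For curved planar signals, (1) limits the improvement to the order $N^{-4/3}$, and one congruence class cannot reach it. Two classes reach it when $1/|\nabla\varphi|$ is integrable, and one similarity class reaches it when there are no critical points.

We have not determined the exact order of $E_1(N)$: Theorem 4 gives no rate of divergence, and the exponents in Theorems 1 and 5 are not claimed to be optimal. We also leave open whether Theorem 3 holds in the presence of critical points, and how many shapes the optimal order requires when $K\ge3$.

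## Appendix A: The Error of a Single Convex Cell

We prove Lemma 2. Let $x_0$ be the given point and $\mathsf H$ the Hessian there. Put

$$P(y)=\varphi(x)+\nabla\varphi(x)\cdot(y-x)+\tfrac12(y-x)^{\mathsf T}\mathsf H(y-x).$$

Then $|\varphi-P|\le\varepsilon d^2$ on $S$, where $\varepsilon\to0$ as $B^*$ shrinks to $x_0$. The constants below do not depend on $B^*$ once it is small.

By John's theorem, an affine image of $S$ lies between concentric discs of radii $1$ and $2$. Equivalence of norms on quadratic polynomials then gives $\operatorname{sd}_SP\gtrsim\operatorname{osc}_SP$.

Restrict $P$ to the chosen diameter. It becomes a quadratic in arc length, with linear coefficient $\lambda=\nabla\varphi(x)\cdot u+O(d)$ and leading coefficient $\nu=\frac12u^{\mathsf T}\mathsf Hu$. So

$$\operatorname{osc}_SP\gtrsim|\lambda|d+|\nu|d^2 .$$

Nonzero curvature means that $|\nabla\varphi(x_0)\cdot u|+|u^{\mathsf T}\mathsf Hu|$ is bounded away from zero on unit vectors. For small $B^*$, it follows that $\operatorname{osc}_SP\gtrsim d^2$, and then that $\operatorname{osc}_SP\gtrsim d|\nabla\varphi(x)\cdot u|$.

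The set $S$ contains a triangle with base $d$ and height at least $w/2$, hence a disc of radius $w/6$. The linear part of $P$ therefore oscillates by $\gtrsim w$. Its quadratic part is $O(d^2)=O(\operatorname{osc}_SP)$, so $\operatorname{osc}_SP\gtrsim w$ as well. Taking $\varepsilon$ small proves the lemma. ∎

Since $d^2+w\ge(dw)^{2/3}\ge|S|^{2/3}$, the squared error on $S$ is $\gtrsim|S|^{7/3}$. Sum this over the sets $T\cap B^*$ of any layout and apply Jensen's inequality. This gives the lower bound in (1).

## Appendix B: Long Seams Are Rare

We prove Lemma 3. Nearby long seams turn out to be exactly parallel in most places, and parallel seams can serve only a small fraction of the cells in a turning field.

*1) Rescaled coordinates.* Let $\Phi=(\theta/L,\varphi/L^2)$. We use two facts about cells $T\in\mathcal G$.

- **(F1)** The set $\Phi(T)$ has area $\asymp1$, width $O(1)$, and height $O(k_T)$. The height bound follows from (2).
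- **(F2)** Fix a direction. The images of the cells with $k_T\le k$ that have a side in this direction lie in $O(1)$ vertical strips of width $O(k)$. Indeed, $u_T$ has one of at most $2s$ directions modulo $\pi$, and $\theta(x_T)$ is within $Lk$ of it.

We introduce positive integers $X,k,\ell,Z,Y$ with $Y>\ell$. They are fixed as $N\to\infty$, and implied constants do not depend on them. Call a seam *short* if its size is at most $\ell$, and *long* if its size exceeds $Y$.

Divide the $\Phi$-plane into open grid squares $W$ of side $X$. A cell *meets* $W$ if the image of its interior does. By (F1), a cell of $\mathcal G$ meets $O(k_T)$ squares.

We consider only squares $W\subset\Phi(B)$ for which every cell meeting $W$ is contained in $B$. There are $O(N/X^2)$ of them. Cells of $\mathcal G$ that meet none of them lie within $O(XL)$ of $\partial B$, and number $o(N)$.

Call $W$ *regular* if both of the following hold.

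- **(a)** Every cell meeting $W$ has $k_T\le k$, and each of its sides lies on a short or a long seam.
- **(b)** All long seams that contain sides of these cells are parallel.

By (8), $\sum_{k_T>k}k_T\lesssim N/k$. The number of squares violating (a) is therefore

$$\lesssim N\Big(\frac1k+k\sum_{j>\ell}p_j+o(1)\Big). \tag{11}$$

*2) Squares with nonparallel long seams.* Suppose $T$ and $T'$ have sides on a common short seam. Both banks start at the same end of the seam. The offset between the two sides is thus an integer combination of the $s$ side lengths, with coefficients at most $\ell$ in absolute value. Hence $g_T^{-1}g_{T'}$ belongs to a list that depends only on the model polygon and $\ell$, and whose length is bounded in terms of $s$ and $\ell$.

Let $W$ satisfy (a) but not (b). By (F1), it meets $O((X+k)^2)$ cells. Any two of them are joined by a chain of distinct such cells, with consecutive cells having sides on a common seam. To obtain the chain, follow a generic path in $\Phi^{-1}(W)$ and erase loops.

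Apply this to two cells with sides on nonparallel long seams. List the first of these seams, then the seams between consecutive cells of the chain, and then the second. Some two successive long seams $\sigma,\sigma'$ in this sequence are not parallel. So there are cells $T$ on $\sigma$ and $T'$ on $\sigma'$, possibly equal, that meet $W$ and are joined through short seams only.

It follows that the pair of lines carrying $g_T^{-1}\sigma$ and $g_T^{-1}\sigma'$ belongs to a list, independent of $W$, whose length is bounded in terms of $X,k,\ell$. At most four isometries carry a given ordered pair of crossing lines to another. Hence a given pair $(\sigma,\sigma')$ can arise in this way for at most $F=F(X,k,\ell)$ cells $T$. It therefore accounts for $O(kF)$ squares.

*3) Counting the pairs.* Group the grid squares into vertical stacks of $Y$ consecutive squares. A long seam *visits* a stack if it contains a side of a cell with $k_T\le k$ that meets a considered square of the stack.

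Let $V_\sigma$ be the sum of $k_T$ over the cells of $\mathcal G$ with a side on $\sigma$. These sides cover the segment $\sigma\cap B$. By (F1), the cells responsible for visits by $\sigma$ span a height $O(V_\sigma)$. By (F2), they meet $O(k)$ columns. So $\sigma$ makes $O(k(1+V_\sigma/Y))$ visits.

There are at most $sN/Y$ long seams, and $\sum_\sigma V_\sigma\lesssim N$. The total number of visits is thus $O(kN/Y)$.

The stacks visited by more than $Z$ seams contain $O(kN/Z)$ squares. In the remaining stacks, there are altogether $O(ZkN/Y)$ ordered pairs of seams visiting a common stack. Combining this with step 2 and (11), the number of irregular squares is

$$\lesssim N\Big(\frac1k+k\sum_{j>\ell}p_j+\frac kZ+\frac{k^2ZF}{Y}+o(1)\Big).$$

Given $X$, choose $k$, then $\ell$ and $Z$, and then $Y$, so that this number is at most $N/X^3$ for large $N$.

*4) Counting the cells on long seams.* By (8), only $O(N/X)$ cells have $k_T>\sqrt X$. Of the others, $O(X^2)$ meet any one square, so $O(N/X)$ meet irregular squares.

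In a regular square, (b) and (F2) confine the remaining cells on long seams to $O(1)$ strips of width $O(\sqrt X)$ and height $O(X)$. By (F1) there are $O(X^{3/2})$ of them per square, and $O(N/\sqrt X)$ in total.

Therefore $\mu(Y)\lesssim X^{-1/2}$. Since $X$ is arbitrary and $\mu$ is nonincreasing, Lemma 3 follows. ∎

## References

[1] W. R. Bennett, "Spectra of quantized signals," *Bell Syst. Tech. J.*, vol. 27, 1948.

[2] P. F. Panter and W. Dite, "Quantization distortion in pulse-count modulation with nonuniform spacing of levels," *Proc. IRE*, vol. 39, 1951.

[3] A. Gersho, "Asymptotically optimal block quantization," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[4] Y. Dar and A. M. Bruckstein, "On high-resolution adaptive sampling of deterministic signals," arXiv:1611.01850.

[5] O. Davydov, "Algorithms and error bounds for multivariate piecewise constant approximation," in *Approximation Algorithms for Complex Systems*. Springer, 2011.

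[6] A. S. Kochurov, "Approximation by piecewise constant functions on the square," *East J. Approx.*, vol. 1, 1995.

[7] O. Davydov, "Approximation by piecewise constants on convex partitions," *J. Approx. Theory*, vol. 164, 2012.

[8] O. Kozynenko, "Lower estimates on the saturation order of approximation of twice continuously differentiable functions by piecewise constants on convex partitions," as cited in [9].

[9] O. Davydov, O. Kozynenko, and D. Skorokhodov, "Optimal approximation order of piecewise constants on convex partitions," *J. Complexity*, vol. 58, 2020; arXiv:1904.09005.

[10] C. Radin, "The pinwheel tilings of the plane," *Ann. of Math.*, vol. 139, 1994.

[11] L. Sadun, "Some generalizations of the pinwheel tiling," *Discrete Comput. Geom.*, vol. 20, 1998.

[12] M. Laczkovich, "Tilings of triangles," *Discrete Math.*, vol. 140, 1995.

[13] R. Kenyon, "Tiling a rectangle with the fewest squares," *J. Combin. Theory Ser. A*, vol. 76, 1996.

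[14] J. F. Nye, "Some geometrical relations in dislocated crystals," *Acta Metall.*, vol. 1, 1953.

[15] M. Singh and S. Schaefer, "Triangle surfaces with discrete equivalence classes," *ACM Trans. Graph.*, vol. 29, 2010.
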